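# A short proof of strong convergence for two multistep relaxed extragradient-like schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one short argument for the two strong convergence theorems of [S]. They concern an implicit and an explicit scheme for a consistent system consisting of a smooth convex minimization problem, finitely many generalized mixed equilibrium problems and finitely many variational inequalities in a real Hilbert space. We work under the hypotheses of [S], some of which turn out to be unnecessary. In particular, the control parameters tend to zero, and for the explicit scheme the steps have a divergent sum and the iterates are weakly asymptotically regular. The main step is a telescoping argument along shifted subsequences. It replaces the Banach limits, the comparison of the explicit scheme with an implicit net, and the separate passages to the limit in the three kinds of problems.

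## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, with metric projection $P_C$. A mapping is *nonexpansive* if it is $1$-Lipschitz. A mapping $B:C\to H$ is *$\nu$-inverse strongly monotone*, where $\nu>0$, if
$$\langle Bx-By,x-y\rangle\ge\nu\|Bx-By\|^2,\qquad \forall x,y\in C.$$
A bounded linear operator $A$ is *$\bar\gamma$-strongly positive* if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$.

Three problems are involved. The first is to minimize over $C$ a convex, continuously Fréchet differentiable functional $f$; its solution set is $\Xi$. The second is the variational inequality: find $x\in C$ with
$$\langle Bx,z-x\rangle\ge0,\qquad\forall z\in C.\tag{1.1}$$
The third is the generalized mixed equilibrium problem of Peng and Yao [9]: find $x\in C$ with $\varphi(x)<\infty$ and
$$\Theta(x,z)+\varphi(z)-\varphi(x)+\langle Bx,z-x\rangle\ge0,\qquad\forall z\in C.\tag{1.2}$$
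The solution sets of (1.1) and (1.2) are written $\mathrm{VI}(C,B)$ and $\mathrm{GMEP}(\Theta,\varphi,B)$.

We call $(\Theta,\varphi)$ *admissible* if it meets the following requirements, taken from [9, S].

- The function $\varphi:C\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.
- The bifunction $\Theta:C\times C\to\mathbb R$ vanishes on the diagonal and is convex and lower semicontinuous in its second variable. Moreover, $\Theta(x,y)+\Theta(y,x)\le0$ and $\limsup_{t\downarrow0}\Theta(x+t(z-x),y)\le\Theta(x,y)$ for $x,y,z\in C$.
- Either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)+\frac1r\langle y-z,z-x\rangle<\varphi(z)$ for all $z\in C$ outside a bounded set.

Ceng, Guu and Yao [4] studied a composite iteration for one nonexpansive mapping, and Jung [7] treated strict pseudocontractions using weak asymptotic regularity. The paper [S] applies implicit and explicit iterations of this kind to the three problems together. For the implicit scheme [S, Theorem 3.2], weak limits are identified one problem at a time, using demiclosedness, maximal monotonicity and a Minty-type argument. The explicit sequence is then compared with an auxiliary implicit net through Banach limits [S, Theorem 3.3], in the manner of Shioji and Takahashi [10]. Its convergence [S, Theorem 3.4] is stated as a consequence, with the proof omitted.

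General theorems for sequences of nonexpansive mappings are available when the parameters have summable variation or an averaging step is inserted, as in Aoyama and Kimura [1]. A descent inequality that is uniform in $n$ also suffices, as in Sulaver [11]. These hypotheses need not hold in [S]. There the gradient step tends to $2/L$, where $L$ is the Lipschitz constant of $\nabla f$, and the limiting operator can be $-I$.

In this paper we prove both convergence theorems of [S] from a single estimate. We combine the three problems into one fixed point problem and show directly, in Lemma 2.2, that every weak cluster point solves it. The proof does not need the convergence of the inner step sizes, or several other restrictions of [S] listed in Section 3.

Lemma 2.2 adapts Opial's demiclosedness argument [8]. Its closest predecessor known to us is Bruck's theorem [2] that a bounded, weakly asymptotically regular orbit of a nonexpansive mapping converges weakly to a fixed point; see [6] for related work under Opial's condition. The other ingredients are standard and are reproved here. They are the resolvent estimates, the description of the fixed points of a product (cf. [3]), and the contraction and recursion estimates of Yamada [15] and Xu [13].

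## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. For $u\in H$ and $y\in C$,
$$y=P_Cu\iff\langle u-y,z-y\rangle\le0,\quad\forall z\in C.\tag{2.1}$$
Thus $\mathrm{Fix}(P_C(I-\lambda B))=\mathrm{VI}(C,B)$ for every $\lambda>0$. We also recall that $\Xi=\mathrm{VI}(C,\nabla f)$, and that the fixed point set of a nonexpansive mapping on $C$ is closed and convex.

The schemes are defined through the following resolvent [5, 9]. If $(\Theta,\varphi)$ is admissible, $r>0$ and $u\in H$, there is exactly one $y\in C$ with $\varphi(y)<\infty$ and
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle y-u,z-y\rangle\ge0,\qquad\forall z\in C.$$
It is denoted by $T_r^{(\Theta,\varphi)}u$. By (2.1) we have $T_r^{(0,0)}=P_C$, so the next lemma covers both (1.1) and (1.2).

**Lemma 2.1.** *Let $(\Theta,\varphi)$ be admissible, let $B:C\to H$ be $\nu$-inverse strongly monotone, and put $R_r=T_r^{(\Theta,\varphi)}(I-rB)$. For $r,r'>0$ and $x,x'\in C$:*

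(i) $\mathrm{Fix}(R_r)=\mathrm{GMEP}(\Theta,\varphi,B)$;

(ii) $\|R_rx-R_rx'\|^2\le\|x-x'\|^2-\left(1-\frac r{2\nu}\right)\|(x-R_rx)-(x'-R_rx')\|^2$;

(iii) $\|R_rx-R_{r'}x\|\le|1-r/r'|\,\|x-R_{r'}x\|$.

*Proof.* The point $y=R_rx$ is characterized by
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\Big\langle Bx+\frac{y-x}r,\,z-y\Big\rangle\ge0,\qquad\forall z\in C.$$
For $y=x$ this is (1.2), which proves (i). Now let $y'=R_{r'}x'$. Test the inequality for $y$ at $y'$, test the one for $y'$ at $y$, and add. Since $\Theta(y,y')+\Theta(y',y)\le0$,
$$\Big\langle\frac{x-y}r-\frac{x'-y'}{r'},\,y-y'\Big\rangle\ge\langle Bx-Bx',y-y'\rangle.\tag{2.2}$$

If $r=r'$, put $h=(x-x')-(y-y')$ and $b=Bx-Bx'$. Then (2.2) gives
$$\langle h,y-y'\rangle\ge r\big(\nu\|b\|^2-\|b\|\|h\|\big)\ge-\frac r{4\nu}\|h\|^2.$$
Substituting this in $\|x-x'\|^2=\|y-y'\|^2+2\langle h,y-y'\rangle+\|h\|^2$ proves (ii).

If $x=x'$, then (2.2) becomes $\|y-y'\|^2\le(1-r/r')\langle x-y',y-y'\rangle$, which proves (iii). ∎

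In what follows, the shift $e=0$ corresponds to the implicit scheme and $e=1$ to the explicit one.

**Lemma 2.2.** *Let $K$ be a compact metric space. Let $U_\rho:C\to C$, $\rho\in K$, be nonexpansive mappings that all have the same fixed point set $\Omega$, and suppose that $\rho\mapsto U_\rho x$ is continuous for each $x\in C$. Let $e\in\{0,1\}$ and $\rho_n\in K$. If a bounded sequence $\{x_n\}\subset C$ satisfies*
$$x_{n+e}-U_{\rho_n}x_n\to0\qquad\text{and}\qquad x_{n+e}-x_n\rightharpoonup0,$$
*then all its weak cluster points lie in $\Omega$.*

*Proof.* For $w\in C$, put $h_n=w-U_{\rho_n}w$. The first hypothesis gives $\|x_{n+e}-U_{\rho_n}w\|\le\|x_n-w\|+o(1)$. Squaring, we get
$$\|x_{n+e}-w\|^2+2\langle x_{n+e}-w,h_n\rangle+\|h_n\|^2\le\|x_n-w\|^2+o(1).\tag{2.3}$$

Suppose that $x_{n_k}\rightharpoonup w$. Then $w\in C$, and the second hypothesis gives $x_{n_k+je}\rightharpoonup w$ for every fixed integer $j\ge0$. Put
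$$a_j=\limsup_{k\to\infty}\|x_{n_k+je}-w\|^2,\qquad\delta=\min_{\rho\in K}\|w-U_\rho w\|^2.$$
The vectors $h_n$ lie in a norm-compact set, so the inner product in (2.3) tends to zero along $n=n_k+je$. Hence $a_{j+1}+\delta\le a_j$ for all $j$. Summing gives $j\delta\le a_0<\infty$ for all $j$, so $\delta=0$. Thus $w$ is fixed by some $U_\rho$, and $w\in\Omega$. ∎

## 3. Main results

The index $\sigma$ stands either for a real parameter $t\downarrow0$ or for an integer $n\to\infty$. The following assumptions hold throughout this section.

- The mappings $F:H\to H$ and $V:C\to H$ are Lipschitz with constants $\kappa$ and $l$, and $\mu,\gamma\in\mathbb R$.
- The bounded linear operator $A$ is $\bar\gamma$-strongly positive with $\bar\gamma>1$.
- For $1\le i\le N$ and $1\le j\le M$, the mappings $A_i,B_j:C\to H$ are inverse strongly monotone with constants $\eta_i,\mu_j$, and $(\Theta_j,\varphi_j)$ is admissible.
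- The vectors of inner step sizes $\rho_\sigma=(r_{1,\sigma},\dots,r_{M,\sigma},\lambda_{1,\sigma},\dots,\lambda_{N,\sigma})$ lie in a compact set $K\subset\prod_j(0,2\mu_j)\times\prod_i(0,2\eta_i)$.
- The parameters $\alpha_\sigma\in[0,1]$ and $s_\sigma\in(0,\frac12)$ tend to zero, and $\alpha_t=t$.
- The functional $f$ is convex with $L$-Lipschitz gradient, $L>0$, and
$$P_C\Big(I-\frac{2-4s_\sigma}L\nabla f\Big)=s_\sigma I+(1-s_\sigma)T_\sigma$$
with $T_\sigma:C\to H$ nonexpansive.
- The set $\Omega=\Xi\cap\bigcap_j\mathrm{GMEP}(\Theta_j,\varphi_j,B_j)\cap\bigcap_i\mathrm{VI}(C,A_i)$ is nonempty.

This includes the setting of [S]. Nonexpansiveness of $T_\sigma$ is a standing assumption there too, and it is automatic when $f$ is convex with $L$-Lipschitz gradient on $H$ (see [14]). In [S] the mapping $F$ is given only on $C$. Its Lipschitz extension $FP_C$ fits our assumptions and leaves the schemes unchanged whenever they are defined. We do not use the further assumptions of [S] that $F$ is strongly monotone, that $\mu$ and $\gamma l$ are small, that $\bar\gamma<2$, or that $\{\rho_n\}$ converges.

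For $\rho=(r_1,\dots,r_M,\lambda_1,\dots,\lambda_N)\in K$, put
$$S_\rho=P_C(I-\lambda_NA_N)\cdots P_C(I-\lambda_1A_1)\,T_{r_M}^{(\Theta_M,\varphi_M)}(I-r_MB_M)\cdots T_{r_1}^{(\Theta_1,\varphi_1)}(I-r_1B_1).$$
Let $Z_\sigma=T_\sigma S_{\rho_\sigma}$ and
$$W_\sigma x=(I-s_\sigma A)Z_\sigma x+s_\sigma\big(\alpha_\sigma\gamma Vx+(I-\alpha_\sigma\mu F)Z_\sigma x\big).$$
The implicit scheme of [S] is
$$x_t=P_CW_tx_t.\tag{3.1}$$
Its target is a point $\tilde x\in\Omega$ such that
$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\qquad\forall p\in\Omega.\tag{3.2}$$
The explicit scheme, which has the same target, is
$$x_0\in C,\qquad x_{n+1}=P_CW_nx_n.\tag{3.3}$$

We shall write
$$T=P_C\big(I-\tfrac2L\nabla f\big),\qquad U_\rho=TS_\rho,\qquad D=A-I,\qquad\beta=\tfrac12(\bar\gamma-1)>0.$$
In this notation,
$$W_\sigma x=(I-s_\sigma D)Z_\sigma x+s_\sigma\alpha_\sigma(\gamma Vx-\mu FZ_\sigma x).\tag{3.4}$$

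**Proposition 3.1.** *Under the standing assumptions:*

(i) *$T_\sigma\to T$ uniformly on bounded subsets of $C$.*

(ii) *The mappings $S_\rho$, $Z_\sigma$ and $U_\rho$ are nonexpansive and fix each point of $\Omega$. Moreover, $\mathrm{Fix}(U_\rho)=\Omega$, and $\rho\mapsto U_\rho x$ is continuous for each $x\in C$.*

(iii) *Eventually $0<\beta s_\sigma<1$ and $W_\sigma$ is $(1-\beta s_\sigma)$-Lipschitz.*

(iv) *Problem (3.2) has a unique solution $\tilde x$, characterized by $\tilde x=P_\Omega(2I-A)\tilde x$.*

*Proof.* (i) By (2.1), $\mathrm{Fix}(T_\sigma)=\mathrm{Fix}(T)=\Xi$. Comparing both mappings with $s_\sigma I+(1-s_\sigma)T_\sigma$ gives
$$\|T_\sigma x-Tx\|\le s_\sigma\big(\|x-T_\sigma x\|+\tfrac4L\|\nabla f(x)\|\big).$$
Since $\|x-T_\sigma x\|\le2\|x-p\|$ for $p\in\Omega$, assertion (i) follows. In particular, $T$ is nonexpansive.

(ii) The mapping $S_\rho$ is a product of $m=M+N$ factors of the form in Lemma 2.1, each with $r<2\nu$. By that lemma, each factor is nonexpansive, fixes each point of $\Omega$, and is jointly continuous in its argument and step size. It remains to show that $\mathrm{Fix}(U_\rho)\subset\Omega$.

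Let $U_\rho w=w$ and $p\in\Omega$. Put $w_0=w$, and let $w_k$ be the image of $w_{k-1}$ under the $k$-th factor. Lemma 2.1(ii) gives constants $c_k>0$ with
$$\|w-p\|^2=\|Tw_m-p\|^2\le\|w_m-p\|^2\le\|w-p\|^2-\sum_{k=1}^mc_k\|w_k-w_{k-1}\|^2.$$
So every factor fixes $w$, and then $Tw=w$. Hence $w\in\Omega$.

(iii) Since $\langle Dx,x\rangle\ge2\beta\|x\|^2$, for $s>0$ we have
$$\|I-sD\|\le\big(1-4\beta s+s^2\|D\|^2\big)^{1/2}\le1-2\beta s+\tfrac12s^2\|D\|^2.\tag{3.5}$$
The second term in (3.4) has Lipschitz constant at most $s_\sigma\alpha_\sigma(|\gamma|l+|\mu|\kappa)$. Thus $W_\sigma$ has Lipschitz constant at most $1-2\beta s_\sigma+o(s_\sigma)$.

(iv) By (ii), $\Omega$ is closed and convex. For every $s>0$, (2.1) identifies the solutions of (3.2) with the fixed points of $P_\Omega(I-sD)$. For small $s$ this mapping is a contraction by (3.5), which gives existence and uniqueness. Taking $s=1$ gives the characterization. ∎

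The next proposition contains the estimate common to both schemes.

**Proposition 3.2.** *Under the standing assumptions, let $e\in\{0,1\}$ and let $\{x_n\}\subset C$ satisfy $x_{n+e}=P_CW_nx_n$. Then $\{x_n\}$ is bounded and $x_{n+e}-U_{\rho_n}x_n\to0$. If also $x_{n+e}-x_n\rightharpoonup0$, then for each $\varepsilon>0$ and all sufficiently large $n$,*
$$\|x_{n+e}-\tilde x\|^2-\varepsilon\le(1-\beta s_n)\big(\|x_n-\tilde x\|^2-\varepsilon\big).\tag{3.6}$$

*Proof.* Discard finitely many terms so that Proposition 3.1(iii) applies, and put $d_n=\|x_n-\tilde x\|$. By (3.4),
$$W_n\tilde x-\tilde x=s_ng_n,\qquad g_n:=-D\tilde x+\alpha_n(\gamma V\tilde x-\mu F\tilde x)\to-D\tilde x.$$
Hence (2.1) yields
$$d_{n+e}^2\le\langle W_nx_n-\tilde x,x_{n+e}-\tilde x\rangle\le(1-\beta s_n)d_nd_{n+e}+s_n\langle g_n,x_{n+e}-\tilde x\rangle.\tag{3.7}$$

With $G=\sup_n\|g_n\|/\beta$, it follows that $d_{n+e}\le(1-\beta s_n)d_n+\beta s_nG$. This gives $d_n\le G$ if $e=0$, and $d_{n+1}\le\max\{d_n,G\}$ if $e=1$. Therefore $x_n$, $v_n:=S_{\rho_n}x_n$ and $Z_nx_n$ are bounded. Since $U_{\rho_n}x_n=Tv_n\in C$, (3.4) and Proposition 3.1(i) give
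$$\|x_{n+e}-U_{\rho_n}x_n\|\le\|W_nx_n-Z_nx_n\|+\|T_nv_n-Tv_n\|\to0.$$

Now assume that $x_{n+e}-x_n\rightharpoonup0$. Choose a subsequence along which $\langle g_n,x_{n+e}-\tilde x\rangle$ tends to its upper limit and $x_{n+e}$ converges weakly, say to $w$. Lemma 2.2 gives $w\in\Omega$, so by (3.2),
$$\limsup_{n\to\infty}\langle g_n,x_{n+e}-\tilde x\rangle=-\langle D\tilde x,w-\tilde x\rangle\le0.$$
Using $2(1-\beta s_n)d_nd_{n+e}\le(1-\beta s_n)d_n^2+d_{n+e}^2$ in (3.7), we obtain for large $n$
$$d_{n+e}^2\le(1-\beta s_n)d_n^2+2s_n\langle g_n,x_{n+e}-\tilde x\rangle\le(1-\beta s_n)d_n^2+\beta s_n\varepsilon.$$
This is (3.6). ∎

We first deduce the result for the implicit scheme, which contains [S, Theorem 3.2].

**Theorem 3.3.** *Under the standing assumptions, which include $s_t\to0$, equation (3.1) has a unique solution $x_t$ for all sufficiently small $t>0$. As $t\to0$, the net $\{x_t\}$ converges strongly to the unique solution $\tilde x=P_\Omega(2I-A)\tilde x$ of (3.2).*

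*Proof.* For small $t$, the mapping $P_CW_t$ is a contraction of $C$ by Proposition 3.1(iii), so it has a unique fixed point. Given $t_n\to0$, apply Proposition 3.2 with $e=0$ to $\{x_{t_n}\}$ and the parameters $(t_n,s_{t_n},\rho_{t_n})$. Its additional hypothesis holds trivially, and (3.6) reduces to $\|x_{t_n}-\tilde x\|^2\le\varepsilon$. Hence $x_{t_n}\to\tilde x$. ∎

The result for the explicit scheme contains [S, Theorem 3.4].

**Theorem 3.4.** *Under the standing assumptions, which include $\alpha_n\to0$ and $s_n\to0$, let $\{x_n\}$ be generated by (3.3). If $\sum_ns_n=\infty$ and $x_{n+1}-x_n\rightharpoonup0$, then $\{x_n\}$ converges strongly to the unique solution $\tilde x$ of (3.2).*

*Proof.* Fix $\varepsilon>0$. Iterating (3.6) with $e=1$ from a sufficiently large index $n_0$ gives
$$\|x_n-\tilde x\|^2-\varepsilon\le\big(\|x_{n_0}-\tilde x\|^2-\varepsilon\big)\prod_{k=n_0}^{n-1}(1-\beta s_k).$$
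The product tends to zero because $\sum_ks_k=\infty$. Thus $\limsup_n\|x_n-\tilde x\|^2\le\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 3.5.** The intermediate result [S, Theorem 3.3] was not needed above, but it also follows from (2.3). Let $\{x_n\}$ be generated by (3.3) under the standing assumptions, and suppose, as in [S], that $\rho_n\to\rho$. Neither $\sum_ns_n=\infty$ nor weak asymptotic regularity is assumed here.

Given a Banach limit $\mathrm{LIM}$, define $w\in H$ by $\langle w,y\rangle=\mathrm{LIM}_n\langle x_n,y\rangle$ for all $y\in H$. The point $w$ lies in every closed half-space containing $C$, so $w\in C$. By the first part of Proposition 3.2, inequality (2.3) holds with $e=1$, and $h_n\to w-U_\rho w$. Applying $\mathrm{LIM}$ to (2.3) and using shift invariance leaves $\|w-U_\rho w\|^2\le0$. Hence $w\in\Omega$, and
$$\mathrm{LIM}_n\langle(A-I)\tilde x,\tilde x-x_n\rangle=\langle(A-I)\tilde x,\tilde x-w\rangle\le0.$$

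In that result of [S], $\tilde x$ is described as the limit of (3.1) with $T_t$ replaced by $T$ and $\rho_t=\rho$. This is the same point. Indeed, our proof of Theorem 3.3 needs only that the mappings $T_t$ are nonexpansive, fix each point of $\Omega$, and tend to $T$ uniformly on bounded sets.
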